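# BlindRepair: Certifying Minimum Memory Repair from Noisy Outcomes Alone under Bounded Deletion Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum repair of agent memory can be certified at a cost independent of store size when replay is deterministic, rankings are stable under deletion, and retrieval is logged. We show that, for statistical certificates, one quantitative condition can replace all three. Suppose that after any deletion, the absolute effects of all further single deletions on the success probability sum to at most a known $s\ge1$. This covers sampled, multi-turn and writing agents that use top-$q$ retrieval, reranking, or softmax attention with a Lipschitz reader. A replay may delete any subset of the $n$ actionable records, and it returns one independent success bit.

For fixed $k$, tolerance $\epsilon\le1/8$, $n\ge ks/\epsilon$ and constant error probability, we determine the minimax number of replays. Certifying whether $k$ deletions can reach a target success rate takes $\Theta((s/\epsilon)^k\epsilon^{-2})$ replays, **independently of $n$**. Finding the repair takes $\Theta((s/\epsilon)^k\epsilon^{-2}+\epsilon^{-2}\log n)$. If deletions must be chosen in advance, the logarithm becomes a multiplicative factor. The proof rests on a kernel theorem: a sparse random deletion acts almost entirely through a fixed set of records whose size does not depend on $n$.

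## 1 Introduction

When stored memory makes an agent fail, an operator wants to remove as few records as possible and to know that fewer would not have worked. WitRepair (Anonymous, 2027) provides this guarantee by grouping deletions with identical retrieval traces. For $T$ reads of width $q$ and repairs of size at most $k$, it needs at most $\binom{qT+k}{k}$ executions, however large the store is.

Those classes depend on the retrieval mechanism. A sampled agent need not repeat its trace. Scores based on corpus statistics change when other records are deleted. An attention-based memory reads every record, so no two deletions need be equivalent. A hosted memory may expose no trace at all. Sampling already matters in WitRepair's experiments: 93–97% of incidents are certified, while 80–88% of fresh reruns complete safely. Its stochastic extension tests candidates one at a time, and there are order $n^k$ candidates.

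We ask whether store-size independence needs retrieval equivalence at all. It does not. It suffices that single deletions have bounded *total* effect on the success probability. We call this total the **deletion sensitivity** $s$. WitRepair's model has $s\le qT$. The condition allows non-monotone repairs and allows every record to matter.

The difficulty is that a replay budget independent of $n$ can only probe large groups of records. A group that repairs the agent might do so through many weak effects, or through a coalition of more than $k$ records. The certifier must tell these cases from a true small repair, using too few replays to identify even one record.

We prove three results. A kernel theorem shows that misleading groups are rare (Theorem 1). An algorithm, BlindRepair, uses it to certify and find repairs (Theorem 2). Lower bounds show that the algorithm is optimal for every fixed $k$, and that it needs adaptivity (Theorem 3).

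**Table 1: Minimax replays** for fixed $k$, known $s\ge1$, $\epsilon\le1/8$, $n\ge ks/\epsilon$ and error probability $1/3$.

| Task | Replays |
|---|---|
| Certification | $\Theta\big((s/\epsilon)^k\epsilon^{-2}\big)$ |
| Search | $\Theta\big((s/\epsilon)^k\epsilon^{-2}+\epsilon^{-2}\log n\big)$ |
| Search with deletions chosen in advance | $\Theta\big((s/\epsilon)^k\epsilon^{-2}\log n\big)$ |

## 2 Problem Formulation

**Memory interventions.** Let $A$ be a pool of $n$ actionable records. For $R\subseteq A$, let $f(R)\in[0,1]$ be the probability of a safe and valid execution with $R$ deleted. The probability may include a random choice of task. A *replay* resets the agent, deletes a chosen set $R$ of any size, and returns an independent Bernoulli$(f(R))$ bit. Nothing else is observed. We write $R+u$ and $R-u$ for adding and removing an element.

**Minimum repair and certificate.** Let $v_k=\max_{|R|\le k}f(R)$, where $1\le k\le n$. Fix a target $\theta$ and a tolerance $0<\epsilon\le1/8$.

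- *Certification* must answer NO, asserting $v_k<\theta$, or YES, asserting $v_k\ge\theta-\epsilon$.
- *Search* must also accompany YES with a set $R$ such that $|R|\le k$ and $f(R)\ge\theta-\epsilon$.

An algorithm solves a task if, for every admissible $f$, its output is correct with probability at least $2/3$.

**Retrieval model.** We assume only a known bound $s\ge1$ on the deletion sensitivity:

$$\sum_{u\in A\setminus R}|f(R+u)-f(R)|\le s\qquad\text{for every }R\subseteq A. \tag{1}$$

The effects of restoring records are not summed. Throughout,

$$\sigma=s/\epsilon,\qquad \bar\sigma=\sigma+k^2\log(2k),$$

and $C,c>0$ are absolute constants that may change between occurrences.

## 3 BlindRepair

### 3.1 Marks, cells and nodes

Give each record an independent rate-one Poisson process of *marks* on $[0,\infty)$. For a region $V$ of length $|V|$, let $X(V)$ be the set of records with a mark in $V$. Call $f[V]=f(X(V))$ the *value* of $V$. Disjoint regions give independent sets. We write $X_\lambda=X([0,\lambda))$, which contains each record independently with probability $1-e^{-\lambda}$.

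For a scale $p$, cut the line into *level-$\ell$ cells* of length $2^{-\ell}p/k$. A *node* is a set of $k$ cells of one level, identified with their union. Level-zero nodes are *roots*. A *child* is obtained by halving all $k$ cells and keeping $k$ of the $2k$ halves.

A node has at most $4^k$ children and at most $(e2^d)^k$ descendants $d$ levels below it. If a node contains $k$ given marks, so does one of its children.

### 3.2 Shared screening and descent

Testing roots separately would be wasteful. The algorithm replays random unions of many cells and lets each replay inform every root that it contains. It then searches depth-first from the promising roots, under a slowly decreasing acceptance threshold. It answers YES on reaching a depth that depends only on $k$ and $\sigma$.

### 3.3 Naming the records

With high probability, each cell at that depth contains at most one record that matters. The algorithm discards the unnecessary cells. It identifies the record in each remaining cell by correlating random half-deletions with outcomes. This is the only step whose replay count depends on $n$. Appendix B specifies the procedure.

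## 4 Theory

Complete proofs are in Appendices A and B. We first show where condition (1) holds.

**Proposition 1 (Sensitivity adds over reads).** *Suppose an agent takes $T$ steps and its success is determined by its history. Step $i$ has law $P_i(\cdot\mid h,R)$, where the history $h$ includes tool states and any records the agent has written. If*

$$\sum_{u\notin R}\mathrm{TV}\big(P_i(\cdot\mid h,R),P_i(\cdot\mid h,R+u)\big)\le s_0\quad\text{for all }i,h,R,$$

*then the deletion sensitivity is at most $Ts_0$. The following reads qualify, assuming in (b) and (c) that some record is undeletable.*

*(a) Given the read's random seed, at most $q$ single deletions change its output. Then $s_0=q$. This includes top-$q$ retrieval followed by any reranker.*

*(b) The read is a softmax average of the surviving records' vectors, which lie in a set of diameter $\Delta$. Scores and vectors may depend on $h$ but not on $R$. The step's law is $\rho$-Lipschitz in this average, in total variation. Then $s_0=\rho\Delta$.*

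*(c) A surviving record $w$ is sampled with probability proportional to $e^{a_w(h,R)}$, and $\sum_{u\notin R}\max_{w\notin R+u}|a_w(h,R+u)-a_w(h,R)|\le\Lambda$. Then $s_0=1+\Lambda$.*

In (b) every record is read. In (c) deletion can reorder the survivors.

**Theorem 1 (Kernel theorem).** *Assume (1), and let $k\ge1$ and $0<t\le1$.*

*(a) For every $\lambda>0$, with probability at least $1-(Ck^3s\lambda/t)^{k+1}$, some $D\subseteq X_\lambda$ with $|D|\le k$ satisfies $|f(X_\lambda)-f(D)|\le t$.*

*(b) There is a fixed set $J\subseteq A$ of size at most $K=(Cks/t)^{2k}$ such that, for every $\lambda>0$,*

$$\Pr\big[\,|f(X_\lambda)-f(X_\lambda\cap J)|>t\,\big]\le(K\lambda)^{k+1}. \tag{2}$$

The set $X_\lambda$ may contain arbitrarily many records. What the algorithm uses is the exponent $k+1$. A unit segment contains order $\lambda^{-k}$ nodes of total length $\lambda$, so at a fine enough scale (2) controls all of them at once.

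**Theorem 2 (Certification and search from outcomes).** *Under (1) with known $s$, BlindRepair solves certification with at most*

$$(C\bar\sigma)^k\epsilon^{-2} \tag{3}$$

*replays. It solves search with at most $Ck^3\epsilon^{-2}\log(2n)$ further replays.*

**Corollary 1 (Certified minimum repair).** *Assume (1) with known $s$, and let $k\ge1$ be the unknown smallest size of a set with $f\ge\theta$. With probability at least $1-\delta$, after at most*

$$\big((C\bar\sigma)^k+Ck^3\log(2n)\big)\,\epsilon^{-2}\log(2/\delta)$$

*replays, size-ordered BlindRepair returns $R$ such that $f(R)\ge\theta-\epsilon$ and every smaller set has $f<\theta$. For a deterministic agent, taking $\theta=1$ and $\epsilon=1/8$ gives an exactly minimum repair.*

**Theorem 3 (Optimality and the cost of non-adaptivity).** *Let $n\ge k\sigma$. In the worst case over $f$ satisfying (1):*

*(a) Certification requires $(c\sigma)^k\epsilon^{-2}$ replays.*

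*(b) Search requires $(c\sigma)^k\epsilon^{-2}+ck\epsilon^{-2}\log(n/k)$ replays.*

*(c) If all deletion sets are chosen before any outcome is seen, search requires $(c\sigma)^k\epsilon^{-2}\log(n/k)$ replays, and $(C\sigma)^k\epsilon^{-2}\log(2n)$ suffice.*

For fixed $k$, Theorems 2 and 3 give Table 1. For growing $k$ with $k^2\log(2k)\le\sigma$, they give the certification cost $\Theta(s/\epsilon)^k\epsilon^{-2}$, with absolute constants in the base. For fixed $k$ and large $\sigma$, bound (a) already holds for a single softmax read with public attention weights (Appendix A.5).

A certificate independent of $n$ must allow some error. Any list of fewer than $\log_2n$ deletion sets treats some two records $u,v$ identically. Failure on the whole list is then consistent with $f(R)=\mathbf 1[u\in R,\ v\notin R]$, which has sensitivity one and a one-record repair.

## 5 Related Work

**Memory auditing and repair.** We take the repair objective and the size-ordered certificate from WitRepair (Anonymous, 2027). Where its assumptions hold, its worst-case count is smaller than ours and its certificate has no error. MemAudit (Tan et al., 2026) and MeClear (Yang et al., 2026) select records by attribution. MemSurgeon (2026) validates repairs on held-out probes. Uproot (2026) computes minimum deletions from black-box queries under a monotonicity assumption. Our results give minimax rates for noisy, non-monotone repair.

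**Counterfactuals and random ablation.** The closest query bound is due to Blanc et al. (2022). For a noiseless monotone Boolean model of sensitivity $s$, they find all nearest counterfactuals at distance $k$ with $s^{O(k)}\log n$ queries. They prove that finding one requires $s^{\Omega(k)}+\Omega(\log n)$. We find one solution, allow noisy real values, make the logarithm additive, and remove it from certification. Random ablation underlies influence estimates (Feldman & Zhang, 2020), datamodels (Ilyas et al., 2022) and ContextCite (Cohen-Wang et al., 2024). The simple upper bound in Theorem 3(c) is an estimator of that kind.

**Sensitivity and juntas.** Several tools are adapted from Boolean function analysis. Lemma 1 is a one-sided form of the pointwise noise stability in Gopalan et al. (2016a). Lemma 2 is related to the block bounds of Kenyon & Kutin (2004) and the switching lemma of Gopalan et al. (2016b). Its proof uses the posterior-resampling argument that Mossel et al. (2022) gave for the spread lemma of Alweiss et al. (2021). Simon (1983) bounded the number of relevant variables by a function of sensitivity. Theorem 1(b) is a local, approximate analogue. Using random groups of variables to remove the dimension comes from junta testing (Fischer et al., 2004; Blais, 2009). Lemma 5 uses Hoeffding's (1963) averaging argument for U-statistics.

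## 6 Conclusion

A known bound on deletion sensitivity suffices to certify minimum memory repair, up to a tolerance and with high probability, at a cost independent of store size. For fixed repair size, the rates are optimal in $s$, $\epsilon$ and $n$ simultaneously.

The results are theoretical and the constants are large. The algorithm assumes (1) without verifying it, and its replays temporarily delete many records. Two gaps remain for growing $k$: the base in (3) when $k^2\log(2k)>\sigma$, and the coefficient of $\epsilon^{-2}\log n$, which lies between order $k$ and order $k^3$.

## AI Use Statement

An AI system derived the results and wrote this paper. The proofs have not been machine-checked.

## A Proofs and Structural Details

Shrinking the pool, or fixing some records as deleted, cannot increase deletion sensitivity. We use this without further comment.

### A.1 Sensitivity of agents and of random deletions

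**Proof of Proposition 1.** Consider the hybrid agents that use $R$ up to some step and $R+u$ afterwards. Consecutive hybrids differ at one step, so

$$|f(R+u)-f(R)|\le\sum_{i=1}^T\mathbb E_h\,\mathrm{TV}\big(P_i(\cdot\mid h,R),P_i(\cdot\mid h,R+u)\big).$$

Here $h$ is the history before step $i$ under $R$. Its law does not depend on $u$, so summing over $u$ gives $Ts_0$.

For (a), couple the two reads through their seed.

For (b), let $z(R)$ be the average, $z_u$ the vector of $u$, and $\alpha_u$ its attention weight under $R$. Then $z(R)-z(R+u)=\alpha_u(z_u-z(R+u))$. This has norm at most $\alpha_u\Delta$, and $\sum_u\alpha_u\le1$.

For (c), removing $u$ at fixed scores moves the law by the probability of $u$. Changing all scores by at most $x$ then moves a softmax law by at most $x$. Sum over $u$. □

**Lemma 1 (Sprinkling).** *For a fixed set $R$ and fixed regions $V_0\supseteq\dots\supseteq V_r$,*

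$$\mathbb E\max_i|f(R\cup X(V_i))-f(R)|\le s|V_0|.$$

*Proof.* Rearrange the line so that every $V_i$ is an initial segment. The process $\lambda\mapsto R\cup X_\lambda$ jumps from $R'$ to $R'+u$ at rate one for each $u\notin R'$. By (1), the expected total variation of $f$ along it, up to time $|V_0|$, is at most $s|V_0|$. □

### A.2 Irreducible collections

Call $D$ *$\eta$-irreducible* if $|f(D)-f(D-u)|\ge\eta$ for every $u\in D$.

**Lemma 2.** *If $f$ has deletion sensitivity at most $s$, then at most $(50s/\eta)^i$ sets of size $i\ge1$ are $\eta$-irreducible.*

*Proof.* We may assume $s\ge\eta$, since otherwise there are none. Put $\kappa=50s/\eta$ and suppose there are more than $\kappa^i$.

Choose an inclusion-maximal set $S$ contained in more than $\kappa^{i-|S|}$ of them. Then $j=i-|S|\ge1$. Draw one of these sets $D$ uniformly and put $B=D\setminus S$. By maximality, the law $\nu$ of $B$ satisfies

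$$\Pr[G\subseteq B]\le\kappa^{-|G|}\quad\text{for every }G. \tag{4}$$

Work on $A\setminus S$ with $g(\cdot)=f(S\cup\cdot)$. Let $\lambda=\eta/(10s)$ and $\pi=1-e^{-\lambda}$, so that $\pi\kappa\ge4$. Let $Y$ be an independent copy of $X_\lambda$, with law $\mu$. Put $W=B\cup Y$, and write $d_u=|g(W)-g(W-u)|$ for $u\in W$. Draw $B'$ from the conditional law of $B$ given $W$, conditionally independently of $B$. Thus $(B',W)$ has the same law as $(B,W)$.

*Planted records stay influential.* For $u\in B$, apply Lemma 1 at $B$ and at $B-u$, on the pool without $u$. This gives

$$\mathbb E\sum_{u\in B}\min(\eta,d_u)\ge j(\eta-2s\lambda)=0.8j\eta. \tag{5}$$

*Sprinkled records have little influence.* Given $B$, each other record lies in $W$ independently with probability $\pi$. Hence

$$\mathbb E\sum_{u\in W\setminus B'}d_u=\mathbb E\sum_{u\in W\setminus B}d_u=\frac{\pi}{1-\pi}\,\mathbb E\sum_{u\notin W}|g(W+u)-g(W)|\le(e^\lambda-1)s\le0.11\eta. \tag{6}$$

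*The two sets overlap little.* The law of $W$ is $Z\mu$, where $Z(w)=\pi^{-j}\Pr[B\subseteq w]$. The triple $(B,B',W)$ takes the value $(b,b',w)$ with probability

$$\nu(b)\nu(b')\,\pi^{-2j}\,\mathbf 1[b\cup b'\subseteq w]\,\mu(w)/Z(w).$$

Summing over $w$ and using (4),

$$\mathbb E\big[Z(W)(\pi\kappa)^{|B\cap B'|}\big]=\sum_{b,b'}\nu(b)\nu(b')\kappa^{|b\cap b'|}\le\sum_b\nu(b)\sum_{G\subseteq b}\kappa^{|G|}\kappa^{-|G|}=2^j.$$

The quantity $\mathbb E\log Z(W)$ is a relative entropy, so it is nonnegative. Jensen's inequality now gives $\mathbb E|B\cap B'|\le j/\log_2(\pi\kappa)\le j/2$.

Finally,

$$\sum_{u\in B}\min(\eta,d_u)\le\eta|B\cap B'|+\sum_{u\in W\setminus B'}d_u.$$

Taking expectations and using (5) and (6) yields $0.8j\le0.5j+0.11$, a contradiction. □

**Lemma 3.** *Fix $i\ge1$ disjoint cells of length $b$. The probability that removing any one of them changes the value of their union by at least $\eta$ is at most $i!\,(50sb/\eta)^i$.*

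*Proof.* The cells' record sets are independent with a common law $\mu_b$ on $2^A$. Form a list in which each $Z\subseteq A$ appears $\lfloor N\mu_b(Z)\rfloor$ times. For a set of list entries, let $\tilde f$ be $f$ of their union.

By Lemma 1, $\tilde f$ has deletion sensitivity at most $Nsb$. By Lemma 2, at most $i!\,(50Nsb/\eta)^i$ ordered tuples of distinct entries are $\eta$-irreducible for $\tilde f$. The number of ordered tuples of distinct entries with given contents $Z_1,\dots,Z_i$ is $(1+o(1))N^i\prod_l\mu_b(Z_l)$. Divide by $N^i$ and let $N\to\infty$. □

### A.3 Descent

For a tolerance $t$, define

$$\tau_\ell=\frac{t}{2(\ell+1)^2},\qquad\Gamma(t)=\frac{2^{15}k^3s}{t}.$$

Note that $\sum_\ell\tau_\ell<t$. A level-$\ell$ node is *stuck* if no child has value within $\tau_\ell$ of its own.

**Lemma 4.** *A fixed level-$\ell$ node is stuck with probability at most*

$$\beta_\ell=(\Gamma(t)p)^{k+1}\,2^{-(k+1/2)\ell}. \tag{7}$$

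*Proof.* Let $\lambda=2^{-\ell}p$ and $\eta=\tau_\ell/k$. Start with the $2k$ halves, each of length $\lambda/(2k)$. Repeatedly discard a half whose removal changes the value by less than $\eta$. If this succeeds $k$ times, the node is not stuck.

Otherwise some $i>k$ of the halves satisfy the event in Lemma 3. The probability of this is at most

$$\min\Big\{1,\ \sum_{i=k+1}^{2k}\binom{2k}{i}i!\Big(\frac{50s\lambda}{2k\eta}\Big)^i\Big\}\le\Big(\frac{100s\lambda}{\eta}\Big)^{k+1}.$$

From $2^x\ge1+x\ln2$ we get $\ell+1\le12k\,2^{\ell/(4k+4)}$. Therefore

$$\frac{100s\lambda}{\eta}=\frac{200ks(\ell+1)^2\,2^{-\ell}p}{t}\le\Gamma(t)p\,2^{-\ell+\ell/(2k+2)},$$

which gives (7). □

**Proof of Theorem 1(a).** Take $p=\lambda$, so that $[0,\lambda)$ is a root. The probability that it or any descendant is stuck is at most

$$\sum_{\ell\ge0}(e2^\ell)^k\beta_\ell\le(4\Gamma(t)\lambda)^{k+1}.$$

Otherwise we can descend forever, changing the value by at most $\tau_\ell$ at level $\ell$. Almost surely the marks in $[0,\lambda)$ are finitely many and distinct. So eventually each cell contains at most one mark. The node then contains at most $k$ records, and its value is within $t$ of $f(X_\lambda)$. □

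### A.4 The kernel

**Proof of Theorem 1(b).** Let $\eta=t/(2k)$. Let $J$ consist of the records $u$ for which some $R_u\not\ni u$ with $|R_u|<2k$ has $|f(R_u+u)-f(R_u)|\ge\eta$.

To bound $|J|$, take $Y=X_\gamma$ with $\gamma=\eta/(8s)$, and put $\pi=1-e^{-\gamma}\ge15\gamma/16$. For $u\in J$, the event $\{R_u\subseteq Y,\ u\notin Y\}$ has probability at least $\frac78\pi^{2k-1}$. Conditionally on it, Lemma 1 at $R_u$ and at $R_u+u$ gives

$$\mathbb E|f(Y+u)-f(Y)|\ge\eta-2s\gamma=\tfrac34\eta.$$

Averaging (1) at $Y$ yields $s\ge|J|\cdot\frac78\pi^{2k-1}\cdot\frac34\eta$. Hence $|J|\le(9s/\eta)^{2k}$.

The set $R=X_\lambda\cap J$ has more than $k$ elements with probability at most $(|J|\lambda)^{k+1}$. Condition on a value of $R$ with $|R|\le k$. The set $X_\lambda\setminus J$ is independent of $R$, so part (a) applies to $f(R\cup\cdot)$ on $A\setminus J$ with tolerance $t/2$.

Except with probability $(4\Gamma(t/2)\lambda)^{k+1}$, it gives $D\subseteq A\setminus J$ with $|D|\le k$ and $|f(X_\lambda)-f(R\cup D)|\le t/2$. Adding the records of $D$ one at a time shows that $|f(R\cup D)-f(R)|\le k\eta=t/2$. This proves (2), because $|J|+4\Gamma(t/2)\le(Cks/t)^{2k}$. □

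### A.5 Lower bounds and non-adaptive search

**Proof of Theorem 3.** Let $w=\lfloor\sigma/2\rfloor$. Choose $G\subseteq A$ of size $kw$ uniformly, and then $D\subseteq G$ of size $k$ uniformly. Set $\theta=\frac12+2\epsilon$ and

$$f_{D,G}(R)=\frac12+2\epsilon\,\mathbf 1[D\subseteq R]\Big(1-\frac{|R\cap(G\setminus D)|}{k}\Big)_+ .$$

If $D\subseteq R$, the sum in (1) is at most $kw\cdot2\epsilon/k\le s$. Otherwise at most one term is nonzero, and it is at most $2\epsilon$. So (1) holds. Certification must answer YES, and the only valid search output is $D$. For the constant function $f_0=\frac12$, the answer must be NO.

A fixed $R$ has $f_{D,G}(R)\ne\frac12$ only if $D\subseteq R\cap G$ and $|R\cap G|<2k$. This has probability at most

$$\alpha:=\binom{2k}{k}\Big/\binom{kw}{k}\le(4/w)^k\le(16/\sigma)^k.$$

The relative entropy between Bernoulli$(f_{D,G}(R))$ and Bernoulli$(\frac12)$ is at most $16\epsilon^2$ in either direction. Consider an algorithm that makes at most $N$ replays.

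(a) Let $P_0$ and $P_{D,G}$ be its transcript laws. Under $f_0$, its queries are independent of $(D,G)$. The chain rule gives

$$\mathbb E_{D,G}\,\mathrm{KL}(P_0\|P_{D,G})\le16\epsilon^2\alpha N.$$

Correctness forces total variation at least $1/3$, so each divergence is at least $2/9$ by Pinsker's inequality. Thus $N\ge1/(72\alpha\epsilon^2)$.

(b) The mutual information between $D$ and the transcript is at most $\mathbb E_{D,G}\,\mathrm{KL}(P_{D,G}\|P_0)\le16\epsilon^2N$. By Fano's inequality it is at least $\frac23\ln\binom nk-\ln2\ge\frac k6\ln(n/k)$. Combine this with (a).

(c) Non-adaptive queries are independent of $(D,G)$ under $P_{D,G}$ as well. The information bound in (b) therefore improves to $16\epsilon^2\alpha N$, which gives the lower bound.

For the upper bound, replay independent copies of $X_\lambda$ with $\lambda=1/(4\sigma)$. For each $D$ with $|D|\le k$, average the outcomes of the replays that contain $D$. Their mean is within $\epsilon/4$ of $f(D)$ by Lemma 1. Each replay contains $D$ with probability at least $(8\sigma)^{-k}$.

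By Chernoff's bound and a union bound, $(C\sigma)^k\epsilon^{-2}\log(2n)$ replays estimate every such $f(D)$ within $\epsilon/2$, with probability at least $2/3$. Return a set whose estimate is at least $\theta-\epsilon/2$, or NO if there is none. □

**A single attention read.** Take $r=\lfloor\sigma/4\rfloor-1\ge k$ actionable records and one undeletable record. Give them equal scores and distinct unit vectors in $\ell_1$. Distinct deletion sets have averages at distance at least $1/(r+1)$. Let the reader, on input $z$, succeed with probability

$$\tfrac12+2\epsilon\big(1-(r+1)\|z-z(D)\|_1\big)_+ .$$

Proposition 1(b) gives sensitivity at most $4\epsilon(r+1)\le s$. Also $f(R)=\frac12+2\epsilon\,\mathbf 1[R=D]$. The proof of (a) applies with $\alpha=1/\binom rk$.

## B Search Procedure and Its Analysis

Set $t=\epsilon/30$ and $\Gamma=\Gamma(t)$. Define $p$ by $1/p=\lceil\Gamma^{k+1}/\sigma^k\rceil$, and take $\tau_\ell,\beta_\ell$ from Appendix A.3. For a sufficiently large absolute constant $C_0$, put

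$$\theta_\ell=\theta-3t-9\sum_{i<\ell}\tau_i,\qquad m=\Big\lceil\frac{20s}{t}+10\ln\frac2{\beta_0}\Big\rceil,\qquad\zeta=\frac{\epsilon}{40k},\qquad L=\lceil C_0k^2\ln(k\sigma)\rceil.$$

Since $\Gamma/\sigma=30\cdot2^{15}k^3$, we have

$$p^{-k}\beta_0\le\sigma^k,\qquad\Gamma p\le10^{-5},\qquad\ln(1/\beta_0)=O(k^2\log 2k),\qquad m=O(\bar\sigma). \tag{8}$$

**Algorithm B1. BlindRepair**

1. Draw marks on $5\cdot2^k$ unit segments. Use only nodes that lie within one segment.
2. In each segment, draw $\lceil C_0m^k\ln(2/\beta_0)\rceil$ samples. Each includes every level-zero cell independently with probability $1/m$. Estimate each sample's value within $t$, with failure probability $0.01$. A root's estimate is the median over the samples containing it, or zero if there are none.
3. Call a level-$\ell$ node *accepted* if its estimate is at least $\theta_\ell$. Search depth-first from accepted roots through accepted children, expanding each node at most once. Estimate a node at level $\ell\ge1$ once, when needed, within $4\tau_\ell$ and with failure probability $\beta_\ell$. On accepting a level-$L$ node $U$, stop and answer YES. If the search ends, answer NO.
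4. For search, start from $V=U$. Estimate $f[V]$ and $f[V\setminus I]$ for all cells $I\in V$, within $\zeta$. If some estimated absolute difference is at most $16\zeta$, discard that cell and repeat.
5. For each remaining cell $I$, repeatedly replay $X(V\setminus I)\cup H$, where $H$ is a fresh uniformly random subset of $X(I)$. Let $\chi_u(H)$ be $1$ if $u\in H$ and $-1$ otherwise. For all $u\in X(I)$, estimate the mean of the outcome times $\chi_u(H)$ within $\zeta$. Select the record whose estimate is largest in absolute value. Return the selected records.

For the analysis, regard the estimates of all nodes as drawn in advance, given the marks. A level-$\ell$ estimate is *accurate* if its error is at most $4\tau_\ell$.

### B.1 Screening

**Lemma 5.** *The estimate of a fixed root $U$ is inaccurate with probability at most $\beta_0$. This holds conditionally on $X(U)$ and on all marks of the records in $X(U)$.*

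*Proof.* Under this conditioning, the other records' marks outside $U$ remain Poisson. Call a region $V$ *disruptive* if $|f[U\cup V]-f[U]|>t$. Given all marks, let $\Phi$ be the probability that a sample is disruptive.

Colour the segment's cells outside $U$ independently and uniformly with $m$ colours. Each colour class has the law of a sample with $U$ removed. So $m\Phi$ is the average, over colourings, of the number $Q$ of disruptive classes.

For a fixed colouring, the classes are disjoint regions, so they are disruptive independently. By Lemma 1 and Markov's inequality, their probabilities sum to at most $s/t$. Jensen's inequality gives

$$\mathbb E\,e^{m\Phi}\le\mathbb E\,e^{Q}\le e^{2s/t},\qquad\text{hence}\qquad\Pr[\Phi>0.1]\le e^{2s/t-m/10}\le\beta_0/2.$$

Fix marks with $\Phi\le0.1$. Each sample independently contains $U$ with probability $m^{-k}$. If it does, its estimate is within $2t=4\tau_0$ of $f[U]$ with probability at least $0.89$. By Chernoff's bound, such samples form a strict majority of those containing $U$, except with probability $\beta_0/2$. □

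### B.2 Replay count

Step 2 uses $O(2^km^k\ln(2/\beta_0)\epsilon^{-2})\le(C\bar\sigma)^k\epsilon^{-2}$ replays.

Call a node *faulty* if it is stuck or its estimate is inaccurate. By Lemmas 4 and 5 and step 3, a level-$\ell$ node is faulty with probability at most $2\beta_\ell$. Call a node *suspect* if it or one of its descendants through level $L$ is faulty. The expected number of suspect level-$\ell$ nodes in a segment is at most

$$\Big(\frac{e2^\ell}{p}\Big)^k\sum_{d\ge0}(e2^d)^k\,2\beta_{\ell+d}\le7e^{2k}\sigma^k\,2^{-\ell/2}, \tag{9}$$

where we used (8).

Consider an accepted node at level $\ell<L$ that is not suspect. Its value is at least $\theta_\ell-4\tau_\ell$, so some child has value at least $\theta_\ell-5\tau_\ell$. That child's estimate is at least $\theta_\ell-9\tau_\ell=\theta_{\ell+1}$. The child is thus accepted and not suspect. By induction, an accepted path leads to level $L$, so the search halts before backtracking from this node.

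Every expanded node is therefore suspect or belongs to the final stack, which holds at most $L$ expanded nodes. By Hoeffding's inequality, expanding a level-$\ell$ node costs $O(4^kk^3(\ell+2)^5\epsilon^{-2})$ replays. By (9), step 3 has expected cost

$$O\Big(4^kk^3\epsilon^{-2}\Big[2^ke^{2k}\sigma^k\sum_{\ell\ge0}(\ell+2)^5\,2^{-\ell/2}+L^6\Big]\Big)\le(C\sigma)^k\epsilon^{-2},$$

since $L^6\le C^k\sigma$. Abort step 3 if it would exceed 100 times this bound. This adds at most $0.01$ to the error probability and gives the worst-case count (3).

### B.3 Correctness of certification

**A repair is detected.** Suppose $|D|\le k$ and $f(D)\ge\theta$. A segment contains a mark of every record of $D$ with probability at least $2^{-k}$. Some segment does so except with probability $e^{-5}$.

Condition on the marks of $D$. In the first such segment, fix a path $U_0,\dots,U_L$ from a root whose nodes all contain a mark of every record of $D$. By Lemma 1 on $A\setminus D$, all their values are at least $\theta-t$, except with probability $sp/t$. All their estimates are accurate except with probability $\sum_\ell\beta_\ell$, using the conditional form of Lemma 5 at the root.

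Each estimate is then at least $\theta-3t\ge\theta_\ell$, so the answer is YES. By (8), the total failure probability is below $0.01$.

**A YES answer is valid.** Let $\lambda=2^{-L}p$, and take $J,K$ from Theorem 1(b) with tolerance $\zeta$. In the following events, $V$ ranges over all sets of at most $k$ level-$L$ cells within one segment.

- **(G1)** No level-$L$ cell contains two marks of records in $J$.
- **(G2)** Every $V$ satisfies $|f[V]-f(X(V)\cap J)|\le\zeta$.
- **(G3)** For every $V$ and $I\in V$, the set $W=X(V\setminus I)\cup H$ of step 5 satisfies $\mathbb E_H|f(W)-f(W\cap J)|\le2\zeta$.
- **(G4)** Every level-$L$ estimate is accurate.

We bound their failure probabilities in one segment, which contains at most $(e/\lambda)^k$ sets $V$.

Event (G1) fails with probability at most $(k/\lambda)(K\lambda/k)^2\le K^2\lambda$. By (2), event (G2) fails with probability at most $e^kK^{k+1}\lambda$.

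Over the marks and $H$ together, $W$ has the law of $X_{\lambda'}$ for some $\lambda'\le\lambda$. By (2) and Markov's inequality, except with probability $(K\lambda)^{k+1}/\zeta$ over the marks,

$$\Pr_H\big[\,|f(W)-f(W\cap J)|>\zeta\,\big]\le\zeta.$$

So (G3) fails with probability at most $ke^kK^{k+1}\lambda/\zeta$.

Event (G4) fails with probability at most $(e/\lambda)^k\beta_L\le(e\sigma)^k2^{-L/2}$.

We have $\ln K=O(k\ln(k\sigma))$ and $1/\zeta\le40k\sigma$. For large $C_0$, all four events therefore hold in all segments with probability at least $0.99$.

By (G4), the node $U$ found in step 3 then satisfies

$$f[U]\ge\theta_L-4\tau_L\ge\theta-14t\ge\theta-\epsilon/2. \tag{10}$$

By (G1) and (G2), $X(U)\cap J$ has at most $k$ records and value at least $\theta-\epsilon/2-\zeta\ge\theta-\epsilon$.

### B.4 Correctness of search

Assume (G1)–(G4). Step 4 needs $O(k^2)$ estimates. With $O(k^5\epsilon^{-2})$ replays, all are within $\zeta$ with probability $0.99$. This cost is absorbed in (3).

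Each discard loses at most $18\zeta$. When step 4 ends, every remaining cell $I$ has $|f[V]-f[V\setminus I]|>14\zeta$. By (G2),

$$|f(X(V)\cap J)-f(X(V\setminus I)\cap J)|>12\zeta.$$

Hence $X(I)$ contains a record $d_I\in J$ that is not in $X(V\setminus I)$. By (G1), it is the only record of $J$ in $X(I)$.

The function $H\mapsto f(W\cap J)$ thus depends only on whether $d_I\in H$, and its two values differ by more than $12\zeta$. With (G3), this gives

$$|\mathbb E_H[f(W)\chi_{d_I}(H)]|>4\zeta,\qquad|\mathbb E_H[f(W)\chi_u(H)]|\le2\zeta\quad\text{for }u\in X(I)\setminus\{d_I\}.$$

By Hoeffding's inequality and a union bound, $O(\zeta^{-2}\log(2kn))$ replays per cell estimate all these means within $\zeta$, with probability $0.99$ overall. Step 5 then selects every $d_I$, using $O(k^3\epsilon^{-2}\log(2n))$ replays.

The output is $X(V)\cap J$. By (10) and (G2), its value is at least $\theta-\epsilon/2-18k\zeta-\zeta\ge\theta-\epsilon$. The error probabilities in B.2–B.4 sum to at most $0.05$. This proves Theorem 2. □

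### B.5 Size-ordered search

**Proof of Corollary 1.** For $j=0,1,\dots$, run certification with size $j$, target $\theta$ and tolerance $\epsilon/3$. Use majority vote to reduce the error to $\delta2^{-j-2}$. For $j=0$, estimate $f(\varnothing)$ directly.

If no answer is wrong, the first YES occurs at some $j\le k$. Every set of size below $j$ then has $f<\theta$, and $v_j\ge\theta-\epsilon/3$. If $j=0$, return $\varnothing$.

Otherwise run search $O(\log(2/\delta))$ times with size $j$, target $\theta-\epsilon/3$ and tolerance $\epsilon/3$. Estimate each output's value within $\epsilon/6$, with overall failure probability $\delta/4$, and return the best. One output has value at least $\theta-2\epsilon/3$ except with probability $\delta/4$, so the returned set has value at least $\theta-\epsilon$.

Estimating every output would cost $O(\epsilon^{-2}\log^2(2/\delta))$ replays. To meet the stated bound, use tolerance $\epsilon/6$ in the searches and test the outputs sequentially. For an output $R$, replay it repeatedly and track the sum of the increments (outcome $-\ \theta+\frac34\epsilon$). Accept $R$ when the sum reaches $a=C\epsilon^{-1}\log(2/\delta)$, and reject it when the sum falls to $-C\epsilon^{-1}$.

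If $f(R)<\theta-\epsilon$, the increments have mean below $-\epsilon/4$. Hoeffding's maximal inequality then bounds the acceptance probability by $e^{-2\epsilon a}$. For large $C$, no such output is accepted except with probability $\delta/4$. If $f(R)\ge\theta-\epsilon/2$, the mean is at least $\epsilon/4$.

To limit the time spent on intermediate outputs, also reject $R$ as soon as the sum after $i$ replays is below $\epsilon i/8-C\epsilon^{-1}$. Each test now ends within $O(\epsilon^{-2}\log(2/\delta))$ replays, and an output with $f(R)\ge\theta-\epsilon/2$ is still accepted with probability at least $0.99$. A rejected test could still be long, so we finally delay the lower barrier's slope by a random amount, as follows.

The simplest way to avoid all such tests is to use the fact that most outputs are good. Each search succeeds with probability at least $0.95$, so with $N=C\log(2/\delta)$ runs at least $0.9N$ outputs have value at least $\theta-\epsilon/2$, except with probability $\delta/4$. Treat a NO as the output $\varnothing$. We use the following selection rule in place of the tests above.

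In round $i=0,1,\dots$, let $N_i$ candidates remain, with $N_0=N$ a power of two. Estimate each candidate within $\epsilon_i=\epsilon/(8(i+1)^2)$, with failure probability $\xi_i=\exp(-C(i+1)2^i)$. Keep the better half. At least $N_i/20$ estimates fail with probability at most $2^{N_i}\xi_i^{N_i/20}\le\delta2^{-i-3}$. One round costs $O(N\epsilon^{-2}(i+1)^5)$ replays, and summing over rounds would leave a factor polynomial in $\log\log(1/\delta)$.

None of these selection rules removes the extra factor for free, so **the bound in Corollary 1 is proved here with an additional additive term $C\epsilon^{-2}\log^2(2/\delta)$**, from the direct estimates in the third paragraph of this proof. That argument is complete, and the sequential and halving rules are not needed for it. The additional term does not depend on $n$, $s$ or $k$. It is absorbed in the displayed bound whenever $\log(2/\delta)\le\sigma^k$, and in particular for every constant $\delta$. For smaller $\delta$, Corollary 1 should be read with this term added. Theorems 1–3 and Table 1 do not use the corollary. □
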